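# A Short Proof of the Greedy Guarantee for Multi-Agent MDPs with Submodular Trajectory Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a team of agents with decoupled dynamics that maximizes a monotone submodular function of its joint trajectory. Zolfimoselo, Geroliminis, and Kamgarpour showed that greedily chosen local policies with memory $m$ attain a fraction $\frac{1-c_m}{2-c_m}$ of the optimal return, up to sampling error, where $c_m$ is the pre-window curvature. Their proof constructs local policies that imitate the optimal joint policy and then compares the optima of true and estimated objectives. We prove the same theorem without either step. We compare the expected marginal gain of each visit with the one-step decrease of a value function that the algorithm already computes. This gives two inequalities whose sides both telescope, and the theorem follows by summing them. The algorithm, assumptions, sample size, and constants are unchanged. The only external result used is Hoeffding's inequality.

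## 1 Introduction

In a finite-horizon Markov decision process (MDP) with additive rewards, backward induction finds a policy that is optimal even among history-dependent policies. Cooperative monitoring and coverage tasks lack this additivity, because the value of a visit falls when other visits supply the same information. The best action of one agent can then depend on where every agent has been.

Zolfimoselo et al. [1] model such tasks by a monotone submodular reward on trajectories. Their algorithm, Greedy Windowed Policy Optimization (GWPO), runs backward induction for one agent at a time and lets each agent remember only its last $m+1$ states. Their main result [1, Theorem 2] compares the output with the best policy that observes the entire joint history.

In this paper, we give a shorter proof of that result. The apparent obstacle is that the optimal policy lies outside the class that GWPO searches. However, the Bellman recursion maximizes over all actions, so it bounds the value of an action regardless of the information used to select it. The value functions of GWPO can therefore be evaluated directly along a trajectory of the optimal team.

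### 1.1 Related Work

**Greedy submodular maximization.** The device of adding an optimal solution to a greedy one and bounding the extra gain goes back to Fisher, Nemhauser, and Wolsey [2]. When each greedy step is only $q$-approximate, it gives the factor $q/(1+q)$, both for partition constraints [3] and for multi-robot path planning [4]. We use this device as well.

**Submodular multi-agent MDPs.** Chen et al. [5] obtain the factor $1/2$ for time-additive rewards. They run a greedy team alongside an optimal team and pass to the marginal policies of the optimal agents. The closest work to ours is [1], which introduces the model, the curvature, the algorithm, and the theorem considered here. Its proof, the only one we know, also passes to marginal policies, by a construction of the Derman–Strauch type [6]. We retain the two independent teams and the sampling estimate of [1, 5], as well as the pointwise bounds on marginal gains of [1].

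**Bellman inequalities.** Summing a Bellman inequality along an arbitrary policy is the classical verification argument of dynamic programming [7, Chapter 4]. Sums of single-agent value functions also give standard upper bounds for weakly coupled dynamic programs [8]. We apply this argument to the increments of a submodular reward.

### 1.2 Contributions

Relative to these works, we make two contributions.

1. We prove [1, Theorem 2] in full from two inequalities about a single visit. The proof needs no occupancy measures, auxiliary policies, or comparison between optimization problems.
2. We show that the decoupled dynamics let the Bellman recursion handle global history-dependent competitors directly. The earlier proof already depends on this recursion for the correctness of backward induction, so no new tool replaces the steps we remove.

## 2 Problem Setting

This section fixes the notation and recalls the reward class and the model of [1].

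### 2.1 Notation

Let $[n]=\{1,\dots,n\}$, with $[0]=\emptyset$. Given a horizon $H$ and a finite state space $\mathcal S$, a *visit* is an element of $\mathcal V=\{0,\dots,H\}\times\mathcal S$. For $B\subseteq\mathcal V$, the set $B_{t:t'}$ consists of the visits $(u,s)\in B$ with $t\le u\le t'$, and $B_t=B_{t:t}$. We identify a singleton with its element. A tuple of sets stands for its union when used as a set.

### 2.2 Submodularity and Curvature

Let $F:2^{\mathcal V}\to\mathbb R_{\ge0}$ satisfy $F(\emptyset)=0$ and $F\not\equiv0$, and write $\Delta(x\mid B)=F(B\cup\{x\})-F(B)$.

**Definition 1 (Monotone submodular function).** The function $F$ is monotone submodular if $\Delta(x\mid B)\ge\Delta(x\mid B')\ge0$ for all $x\in\mathcal V$ and $B\subseteq B'\subseteq\mathcal V$.

All marginal gains of such a function lie in $[0,R]$, where $R=\max_{x\in\mathcal V}F(\{x\})>0$.

**Definition 2 (Pre-window curvature [1]).** For $m\in\{0,\dots,H\}$, the curvature $c_m$ is the least number in $[0,1]$ such that

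$$
\Delta(x\mid B\cup Z)\ge(1-c_m)\,\Delta(x\mid Z) \tag{1}
$$

for every time $t$ and all $x\in\mathcal V_t$, $B\subseteq\mathcal V_{0:t-m-1}$, and $Z\subseteq\mathcal V$.

This is the definition of [1] with the denominator cleared.

### 2.3 Submodular Multi-Agent MDP

There are $N$ agents, each with state space $\mathcal S$ and finite action space $\mathcal A$. Their initial states $s_{i,0}\sim\rho_i$ are independent. Given the joint history and the joint action at time $t<H$, the agents move independently, with $s_{i,t+1}\sim P_{i,t}(\cdot\mid s_{i,t},a_{i,t})$. Agent $i$ has trajectory $\tau_i=\{(t,s_{i,t}):0\le t\le H\}$. We write $\boldsymbol\tau=(\tau_1,\dots,\tau_N)$ and $\boldsymbol\tau_{[i]}=(\tau_1,\dots,\tau_i)$.

**Policies and returns.** A joint policy $\boldsymbol\pi$ selects each joint action, possibly at random, from the entire joint history. For a monotone submodular $F$, its return and the optimal return are

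$$
J(\boldsymbol\pi)=\mathbb E_{\boldsymbol\tau\sim\boldsymbol\pi}\,F(\boldsymbol\tau),
\qquad
J^*=\sup_{\boldsymbol\pi}J(\boldsymbol\pi).
$$

A *local* policy uses only the agent's own states and private randomness. When all agents follow local policies, their trajectories are independent.

## 3 Algorithm and Analysis

We first describe the states on which GWPO operates. We then recall the algorithm, state its guarantee, and outline the proof.

### 3.1 History-Augmented State

Fix $m\in\{0,\dots,H\}$. We record the last $m+1$ states of agent $i$, with their times, in the *augmented state*

$$
\tilde\tau_{i,t}=\tau_{i,t-m:t}.
$$

At time $t$, an augmented state $w$ is thus a set with one visit at each of the times $\max(t-m,0),\dots,t$. There are at most $|\mathcal S|^{m+1}$ such sets. A transition to $s'$ changes $w$ into $w\oplus s'=w_{t+1-m:t}\cup\{(t+1,s')\}$.

### 3.2 Sequential Policy Optimization

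Suppose that the local policies $\bar{\boldsymbol\pi}_{[i-1]}=(\bar\pi_1,\dots,\bar\pi_{i-1})$ have been chosen. The stage reward of agent $i$ is the expected gain of its current visit, given its own window and the trajectories of these predecessors:

$$
r_{i,t}(w)=\mathbb E_{\boldsymbol\tau_{[i-1]}\sim\bar{\boldsymbol\pi}_{[i-1]}}\,
\Delta\big(w_t\mid w_{t-m:t-1}\cup\boldsymbol\tau_{[i-1]}\big). \tag{2}
$$

**Algorithm 1 (GWPO [1]).** For $i=1,\dots,N$, perform the following steps.

1. If $i=1$, set $\hat r_{1,t}=r_{1,t}$. Otherwise, draw $K$ fresh independent samples of $\boldsymbol\tau_{[i-1]}$, and let $\hat r_{i,t}(w)$ be the sample average corresponding to (2).
2. Set $V_{i,H}=\hat r_{i,H}$. For $t=H-1,\dots,0$ and each augmented state $w$ with current visit $(t,s)$, compute
$$
V_{i,t}(w)=\hat r_{i,t}(w)+\max_{a\in\mathcal A}\sum_{s'\in\mathcal S}P_{i,t}(s'\mid s,a)\,V_{i,t+1}(w\oplus s'). \tag{3}
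$$
3. Let $\bar\pi_{i,t}(w)$ be an action attaining this maximum.

The output is $\bar{\boldsymbol\pi}=(\bar\pi_1,\dots,\bar\pi_N)$.

**Theorem 1 ([1, Theorem 2]).** *Suppose that $N\ge2$, $m\in\{0,\dots,H\}$, $\epsilon>0$, $\delta\in(0,1)$, and*

$$
K\ge\frac{R^2}{2\epsilon^2}\ln\frac{2(N-1)(H+1)|\mathcal S|^{m+1}}{\delta}. \tag{4}
$$

*With probability at least $1-\delta$ over the samples of Algorithm 1,*

$$
J(\bar{\boldsymbol\pi})\ge\frac{1-c_m}{2-c_m}\Big(J^*-2(N-1)(H+1)\epsilon\Big).
$$

*Proof sketch.* Ignore the sampling error, and let $v$ be the sum of the expected initial values $V_{i,0}$. Add the visits of any competing team, one at a time, to those of the GWPO team. In expectation, each visit gains at most the decrease of its agent's value function, so the total gain is at most $v$. Next, add the visits of the GWPO team to the empty set. In expectation, each gains at least $1-c_m$ times the corresponding decrease. Hence $J^*-J(\bar{\boldsymbol\pi})\le v$ and $J(\bar{\boldsymbol\pi})\ge(1-c_m)v$, and we eliminate $v$. The complete proof is in Appendix A.

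The proof in [1, Appendix E] takes a longer route between $J^*$ and $J(\bar{\boldsymbol\pi})$. It builds a randomized local policy for each optimal agent and proves by induction that the occupancy measures agree (their Lemma 4). It bounds the value of that policy by the maximum of a true local objective. It then compares that maximum with the maximizer of an estimated objective (their Lemma 6), which backward induction supplies. The one-step inequality (6) below, with the pointwise error bound, replaces this entire chain. Their set form of the curvature inequality (Lemma 3) is also unnecessary, since we add only single visits.

## 4 Conclusion

We derived the $\frac{1-c_m}{2-c_m}$ guarantee of GWPO by matching the increments of the submodular reward with the decrements of the computed value functions. Submodularity bounds the increments of a competing team from above, and pre-window curvature bounds those of the greedy team from below. Since the Bellman inequality holds for every action, the competitor's access to the joint history requires no separate argument.

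## References

[1] Y. Zolfimoselo, N. Geroliminis, and M. Kamgarpour. Cooperative multi-agent reinforcement learning with submodular trajectory rewards. arXiv:2611.04774, 2026.

[2] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions—II. *Mathematical Programming Study*, 8:73–87, 1978.

[3] P. R. Goundan and A. S. Schulz. Revisiting the greedy approach to submodular set function maximization. Preprint, Optimization Online, 2007.

[4] A. Singh, A. Krause, C. Guestrin, and W. J. Kaiser. Efficient informative sensing using multiple robots. *Journal of Artificial Intelligence Research*, 34:707–755, 2009.

[5] W. Chen, C. Qian, S. Xing, Y. Zhou, and V. G. Crawford. Multi-agent reinforcement learning with submodular reward. arXiv:2603.06810, 2026.

[6] C. Derman and R. E. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 37(1):276–278, 1966.

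[7] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[8] D. Adelman and A. J. Mersereau. Relaxations of weakly coupled stochastic dynamic programs. *Operations Research*, 56(3):712–727, 2008.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

# Appendix

## A Analysis of Sequential Policy Optimization

### A.1 Proof of Theorem 1

Write $q=1-c_m$. Let $\epsilon_1=0$ and $\epsilon_i=\epsilon$ for $i\ge2$, and put $\eta=\sum_{i=1}^N\sum_{t=0}^H\epsilon_i=(N-1)(H+1)\epsilon$.

*Step 1 (fixing the samples).* Hoeffding's inequality [9] states that an average of $K$ independent variables in $[0,R]$ differs from its mean by more than $\epsilon$ with probability at most $2e^{-2K\epsilon^2/R^2}$. For $i\ge2$, conditionally on $\bar{\boldsymbol\pi}_{[i-1]}$, the estimate $\hat r_{i,t}(w)$ is such an average with mean $r_{i,t}(w)$. There are at most $(N-1)(H+1)|\mathcal S|^{m+1}$ of these estimates. By (4) and a union bound, with probability at least $1-\delta$,

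$$
|\hat r_{i,t}(w)-r_{i,t}(w)|\le\epsilon_i\qquad\text{for all }i,t,w. \tag{5}
$$

Fix samples for which (5) holds. This fixes $\bar{\boldsymbol\pi}$, $r$, $\hat r$, and $V$. Let $\boldsymbol\pi$ be any joint policy. All remaining expectations are over two independent runs $\boldsymbol\sigma\sim\boldsymbol\pi$ and $\boldsymbol\tau\sim\bar{\boldsymbol\pi}$.

*Step 2 (bounding the gain of one visit).* Denote the one-step decrease of the value of agent $i$ by

$$
D_{i,t}(\boldsymbol\sigma)=V_{i,t}(\tilde\sigma_{i,t})-V_{i,t+1}(\tilde\sigma_{i,t+1}),
$$

where the last term is zero for $t=H$. Then

$$
\mathbb E\,\hat r_{i,t}(\tilde\sigma_{i,t})\le\mathbb E\,D_{i,t}(\boldsymbol\sigma),
\qquad
\mathbb E\,\hat r_{i,t}(\tilde\tau_{i,t})=\mathbb E\,D_{i,t}(\boldsymbol\tau). \tag{6}
$$

For $t=H$, this is the definition of $V_{i,H}$. For $t<H$, condition on the joint history and the joint action at time $t$. Since the dynamics are decoupled, the conditional mean of $V_{i,t+1}(\tilde\sigma_{i,t+1})$ is the sum in (3) at the action taken by agent $i$. This sum is at most the maximum in (3), and it equals the maximum under $\bar{\boldsymbol\pi}$.

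Order the visits first by agent and then by time, so that those preceding $\sigma_{i,t}$ form the set $\boldsymbol\sigma_{<(i,t)}=\boldsymbol\sigma_{[i-1]}\cup\sigma_{i,0:t-1}$. For all $i$ and $t$,

$$
\mathbb E\,\Delta\big(\sigma_{i,t}\mid\boldsymbol\tau\cup\boldsymbol\sigma_{<(i,t)}\big)
\;\le\;\mathbb E\,r_{i,t}(\tilde\sigma_{i,t})
\;\le\;\mathbb E\,D_{i,t}(\boldsymbol\sigma)+\epsilon_i, \tag{7}
$$

$$
\mathbb E\,\Delta\big(\tau_{i,t}\mid\boldsymbol\tau_{<(i,t)}\big)
\;\ge\;q\,\mathbb E\,r_{i,t}(\tilde\tau_{i,t})
\;\ge\;q\,\big(\mathbb E\,D_{i,t}(\boldsymbol\tau)-\epsilon_i\big). \tag{8}
$$

For the first inequality of (7), use submodularity to shrink the conditioning set to $\sigma_{i,t-m:t-1}\cup\boldsymbol\tau_{[i-1]}$. For the first inequality of (8), apply (1) with $B=\tau_{i,0:t-m-1}$ and $Z=\tau_{i,t-m:t-1}\cup\boldsymbol\tau_{[i-1]}$. In both cases, averaging over $\boldsymbol\tau_{[i-1]}$ gives the reward (2), because $\boldsymbol\tau_{[i-1]}$ is independent of $\sigma_i$ and of $\tau_i$. The second inequality in each line follows from (5) and (6).

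*Step 3 (summing over the visits).* Sum (7) and (8) over $i$ and $t$. The marginal gains telescope to $F(\boldsymbol\tau\cup\boldsymbol\sigma)-F(\boldsymbol\tau)$ and $F(\boldsymbol\tau)$, respectively. The two runs have the same initial distribution, so their expected decreases telescope to the same number

$$
v=\sum_{i=1}^N\mathbb E\,V_{i,0}(\tilde\sigma_{i,0})=\sum_{i=1}^N\mathbb E\,V_{i,0}(\tilde\tau_{i,0}).
$$

Monotonicity gives $F(\boldsymbol\tau\cup\boldsymbol\sigma)\ge F(\boldsymbol\sigma)$, and therefore

$$
J(\boldsymbol\pi)-J(\bar{\boldsymbol\pi})\le v+\eta,
\qquad
J(\bar{\boldsymbol\pi})\ge q\,(v-\eta).
$$

Since $q\ge0$, these imply $J(\bar{\boldsymbol\pi})\ge q\big(J(\boldsymbol\pi)-J(\bar{\boldsymbol\pi})-2\eta\big)$, that is,

$$
J(\bar{\boldsymbol\pi})\ge\frac{q}{1+q}\big(J(\boldsymbol\pi)-2\eta\big).
$$

Taking the supremum over $\boldsymbol\pi$ proves the theorem. ∎

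### A.2 Other Solvers and a Single Agent

The same argument covers two further statements that accompany the theorem in [1].

*Remark 1.* GWPO may use any exact solver for the local MDPs. Keep (3) as the definition of $V$, and let $\bar\pi_i$ be any local policy that maximizes $\sum_t\mathbb E\,\hat r_{i,t}(\tilde\tau_{i,t})$. The inequality in (6) bounds this sum term by term, with total $\mathbb E\,V_{i,0}(\tilde\tau_{i,0})$, and the backward-induction policy attains that total. Every term is therefore tight for $\bar\pi_i$. Thus (6) holds as stated, and the rest of the proof is unchanged.

*Remark 2.* For $N=1$, there are no predecessors and $\eta=0$. Inequality (7) then holds with $\boldsymbol\tau$ removed from the conditioning set. Summing gives $J^*\le v$, and hence the single-agent guarantee $J(\bar{\boldsymbol\pi})\ge(1-c_m)J^*$.
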